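# How Much Information is Enough? Counting the Measurements that Sustain Zero-Sum Local Nash Equilibria between Open-Loop and Feedback Information Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-agent zero-sum dynamic game, a nondegenerate local feedback Nash equilibrium (FBNE) passes the first-order test for a local open-loop Nash equilibrium (OLNE). It can fail the second-order test, and an agent who observes nothing can then be exploited. We ask how much that agent must observe. For a finite-horizon game with $C^2$ dynamics and costs, let $r$ be the least number of noise-free, differentiable scalar measurements, taken at preassigned times, with which a Lipschitz rule penalizes all small deviations quadratically. We prove the following. (i) $D\le r\le(2+\log_2 n)D$, where $n$ is the state dimension and $D$ is the largest total Morse index of the opponent's open-loop problems over a partition of the horizon. The upper bound is constructive, and its logarithmic order is optimal. (ii) $r$ is at least the number of singular values $\sigma_k\ge1$ of a response matrix, and at most the largest $k$ with $\sigma_1\cdots\sigma_k\ge1$. Every intermediate value occurs. (iii) Computing $r$ exactly is $\exists\mathbb R$-hard, even for linear-quadratic games. (iv) The bounds persist under control limits with strict complementarity.

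## I. Introduction

Dynamic games are most often solved under one of two information patterns. Open-loop agents observe nothing once play begins. Feedback agents observe all $n$ state coordinates at each of the $K$ stages. Gupta, Allen, Fridovich-Keil and Topcu [1] showed that, in zero-sum games, the two patterns lead to the same first-order conditions. This suggests that much of what a feedback agent observes is unnecessary.

Some of it can be necessary. The second-order conditions of the two patterns differ (Remark 1), so a deviation that loses against an observant agent may win against a blind one. An agent whose sensing or communication is costly therefore needs to know which observations it can drop without losing the equilibrium.

A natural guess is one measurement for each independent profitable deviation, that is, the Morse index of the opponent's open-loop problem. This guess ignores causality, since a deviation must be detected after it starts and before it pays. The index can equal one while the required number of measurements grows linearly with the horizon.

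**Contributions.** Our question is: *how many real numbers must an agent observe to sustain a local FBNE, and can this number be read from open-loop problems?* We work at nondegenerate equilibria of $C^2$ zero-sum games, with no convexity assumption, and use the noise-free sensing model of Section III-B.

1. We show that open-loop Morse indices of time windows determine this number within a factor $2+\log_2 n$, for every horizon. The upper bound needs only linear measurements of the current state and a linear rule. A family of games shows that a factor of order $\log n$ is unavoidable.
2. We determine exactly which numbers are compatible with the spectrum of the opponent's normalized open-loop Hessian. This gives a sharp causal counterpart of the Eckart–Young theorem.
3. We show that the exact number is $\exists\mathbb R$-hard, and hence NP-hard, to compute.
4. We extend the bounds to control limits with strict complementarity. When the measuring agent's own open-loop Hessian is positive definite, we also extend the lower bound to arbitrary continuous sensors and rules.

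## II. Related Existing Results

In linear-quadratic (LQ) zero-sum games, a feedback saddle point may exist when an open-loop one does not [2]. For sampled full-state information, existence is governed by Riccati equations on the sampling intervals [3]. Riccati escape times have been used to bound sampling intervals [4] and to minimize the number of sensing instants in pursuit-evasion [5]. Sensing budgets are studied in [6]. This line of work counts instants. Counted in scalars, full-state sampling can waste a factor $n$.

The closest work is by Aspeel, Nylof, Li and Ozay [7]. For linear systems and controllers, they identify the least number of scalar sensor-to-actuator messages with the least rank of a causal controller. Aspeel, Bako and Ozay [8] treat this rank problem under an $L_2$-gain constraint. Both papers minimize the rank by convex heuristics. Our Proposition 1 is a version of their rank principle for nonlinear games.

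Our main results concern the rank problem itself. Finite-horizon $L_2$-gain design with noise-free state sensing is a special case of our setting. For it, we obtain a design that meets the prescribed gain and uses at most $2+\log_2n$ times the optimal number of messages. We know of no earlier guarantee of this kind, or hardness proof for this structured problem.

Several of our tools are classical. Lemma 1 and the contraction criterion in Lemma 2 belong to the theory of contractive completions [9]–[11]. What we add is control of the rank. The passage to memoryless sensors uses the cost-to-come idea of $H_\infty$ control [3]. The triangular determinant argument in Theorem 2 follows a standard technique for $s$-numbers [12].

## III. Preliminaries

The state $x_t\in\mathbb R^n$ starts at a known $x_1$ and obeys $x_{t+1}=f_t(x_t,u_t,v_t)$ for $t=1,\dots,K$, where $K\ge2$. Agent 1 chooses $u$ to minimize, and agent 2 chooses $v$ to maximize,
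$$J(u,v)=\sum_{t=1}^K\ell_t(x_t,u_t,v_t)+\ell_{K+1}(x_{K+1}).$$
All data are $C^2$. Control dimensions may depend on $t$, and controls are unconstrained until Section V. Vector norms are Euclidean. A matrix is a *strict contraction* if its operator norm is below one.

### A. Feedback Equilibria and Open-Loop Windows

Set $V_{K+1}=\ell_{K+1}$ and $Z_t=\ell_t+V_{t+1}\circ f_t$. A trajectory $(x^*,u^*,v^*)$ with cost $J^*$ is a *nondegenerate local FBNE* if, for $t=K,\dots,1$, the pair $(u_t^*,v_t^*)$ is a critical point of $Z_t(x_t^*,\cdot,\cdot)$ with Hessian
$$\begin{bmatrix}A_t&B_t\\B_t^\top&-C_t\end{bmatrix},\qquad A_t\succ0,\quad C_t\succ0.$$
The implicit function theorem gives $C^1$ local saddle policies $\pi_t=(\pi_t^1,\pi_t^2)$, and we put $V_t(x)=Z_t(x,\pi_t(x))$. Since $\nabla V_t(x)=\nabla_xZ_t(x,\pi_t(x))$, the function $V_t$ is $C^2$ and the recursion continues. We fix such a trajectory throughout.

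For $s<t$, the *window* $(s,t)$ is the open-loop game that starts at $x_s^*$ and has cost
$$J_{s,t}=\sum_{\tau=s}^t\ell_\tau(x_\tau,u_\tau,v_\tau)+V_{t+1}(x_{t+1}).$$
Thus $J_{1,K}=J$. Telescoping gives
$$J_{s,t}-V_s(x_s^*)=\sum_{\tau=s}^t\big(Z_\tau(x_\tau,u_\tau,v_\tau)-V_\tau(x_\tau)\big).\tag{1}$$
The *index* $\nu(s,t)$ is the number of nonnegative eigenvalues of $\nabla_v^2J_{s,t}$ at the equilibrium. It is agent 2's Morse index, with zero eigenvalues included. Write $\nu=\nu(1,K)$ and
$$D=\max_{1=t_0<t_1<\dots<t_p=K}\ \sum_{j=1}^p\nu(t_{j-1},t_j).$$

### B. Intermediate Information Patterns

A pattern with $k$ measurements consists of fixed times $t_1\le\dots\le t_k$ and real-valued sensors $h_1,\dots,h_k$. Sensor $h_j$ is a function of all controls played before stage $t_j$, differentiable at the equilibrium. In particular, it may depend on $x_1,\dots,x_{t_j}$.

A *rule* for agent 1 chooses $u_t$ from the readings with $t_j\le t$. We require it to be Lipschitz at the equilibrium: locally, $|u_t-u_t^*|$ is at most a constant times the deviation of these readings from their equilibrium values.

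Let $u(v)$ be the controls that the rule produces against $v$. The rule *sustains* the trajectory if, for some $c>0$ and all $v$ near $v^*$,
$$J(u(v),v)\le J^*-c|v-v^*|^2.\tag{2}$$
The *information number* $r$ is the least $k$ for which some pattern admits a sustaining rule.

Agent 2 has a symmetric definition. If both agents use sustaining rules, every small unilateral deviation loses, so the trajectory is a strict local Nash equilibrium in their patterns. The two requirements are independent, and we treat agent 1.

### C. The Response Matrix

For control deviations $(\delta u,\delta v)$, let $\delta x$ solve the linearized dynamics with $\delta x_1=0$. Put
$$\tilde u_t=\delta u_t-\nabla\pi_t^1\delta x_t,\qquad \tilde v_t=\delta v_t-\nabla\pi_t^2\delta x_t,$$
$$y_t=(A_t+B_tC_t^{-1}B_t^\top)^{1/2}\tilde u_t,\qquad w_t=C_t^{1/2}\tilde v_t-C_t^{-1/2}B_t^\top\tilde u_t.$$
Expanding (1) and completing squares yields
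$$J-J^*=\tfrac12\big(|y|^2-|w|^2\big)+o\big(|\delta u|^2+|\delta v|^2\big).\tag{3}$$

When $\delta u=0$, the map $\delta v_{1:t}\mapsto w_{1:t}$ is a linear bijection for each $t$, and for suitable matrices
$$\delta x_{t+1}=F_t\delta x_t+G_tw_t,\qquad y_t=H_t\delta x_t.\tag{4}$$
The *response matrix* $T$ is the resulting map $w_{1:K-1}\mapsto y_{2:K}$. We call the pair $(w_t,y_{t+1})$ *step* $t$. A matrix is *causal* if it is block lower triangular with respect to the steps. The matrix $T$ is causal.

Let $T_{s,t}$ be the diagonal block $w_{s:t-1}\mapsto y_{s+1:t}$. For any matrix $M$, let $\nu(M)$ count its singular values that are at least one. By (1), the form $\nabla_v^2J_{s,t}$ becomes $|T_{s,t}w_{s:t-1}|^2-|w_{s:t}|^2$ in these coordinates. Hence
$$\nu(s,t)=\nu(T_{s,t}).$$

Every system (4), and so every causal matrix, arises from an LQ game:
$$x_{t+1}=F_tx_t+G_tv_t,\qquad \ell_t=\tfrac12|u_t+H_tx_t|^2-\tfrac12|v_t|^2,\tag{5}$$
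with $x_1=0$ and $\ell_{K+1}=0$. Here $V_t\equiv0$, and the zero trajectory is a nondegenerate FBNE.

*Remark 1.* Equation (3) confirms the first-order conclusion of [1]. The second-order conclusions of [1, Theorem 1] would force $\nu=0$, and they fail in general. Take (5) with scalars, $K=2$, $G_1=1$ and $H_2=2$. Then $J(0,v)=\tfrac12(3v_1^2-v_2^2)$, so the FBNE is not a local OLNE. The argument in [1] removes an equality constraint from the critical cone because its multiplier vanishes. Equality constraints restrict that cone whatever their multipliers are.

### D. Measurements and Causal Rank

**Lemma 1.** *Let $S_0$ be a strict contraction. Suppose $|S_0w|^2+|Xw|^2<|w|^2$ for all nonzero $w$ in a subspace $N$. Then some $X'$ agrees with $X$ on $N$ and makes $\begin{bmatrix}S_0\\X'\end{bmatrix}$ a strict contraction.*

*Proof.* Let $\Pi$ project onto $N$, orthogonally for the norm $|w|_0^2=|w|^2-|S_0w|^2$. Put $X'=X\Pi$. If $\Pi w\ne0$, then $|X'w|<|\Pi w|_0\le|w|_0$. Otherwise $X'w=0$. ∎

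A *chain* is a sequence of subspaces $N_t$ of inputs $w_{1:t-1}$ such that $N_1=\{0\}$ and
$$N_t\subseteq N_t^-:=\{w_{1:t-1}:w_{1:t-2}\in N_{t-1}\}.$$
Its *cost* is $\operatorname{codim}N_K=\sum_t\dim(N_t^-/N_t)$. It is *safe* if $|T_{1,t}w|<|w|$ for every $t$ and every nonzero $w\in N_t$.

**Proposition 1.** *For an integer $k\ge0$, the following are equivalent:*

- *(a) $r\le k$.*
- *(b) There is a safe chain of cost at most $k$.*
- *(c) There is a causal strict contraction $S$ with $\operatorname{rank}(T-S)\le k$.*
- *(d) A rule linear in the deviations sustains the trajectory using at most $k$ measurements, each a linear function of the current state.*

*Proof.* **(a) implies (b).** Let $N_t$ consist of the $w_{1:t-1}$ whose corresponding $\delta v$, with $\delta u=0$, is annihilated by $\nabla_vh_j$ for all $t_j\le t$. This is a chain of cost at most $k$.

Take a nonzero $w\in N_t$, corresponding to $\delta v=d$. Let agent 2 play $v^*+\varepsilon d$ before stage $t$. By induction on time, the readings through stage $t$ deviate by $o(\varepsilon)$, and so $\delta u_{1:t}=o(\varepsilon)$.

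At each stage $s\ge t$, choose $\delta v_s$ to make $w_s=0$. This is possible because earlier play determines $\delta u_s$. All deviations are then $O(\varepsilon)$, and (3) gives
$$J-J^*\ge\tfrac12\varepsilon^2\big(|T_{1,t}w|^2-|w|^2\big)-o(\varepsilon^2).$$
Comparison with (2) proves safety.

**(b) is equivalent to (c).** Given a safe chain, build $S$ one block row at a time. Suppose the strict contraction $S_{1,t-1}$ agrees with $T_{1,t-1}$ on $N_{t-1}$. Apply Lemma 1 to $[S_{1,t-1}\ \ 0]$, the last block row of $T_{1,t}$, and $N_t$. By induction we obtain a causal strict contraction with
$$S_{1,t}=T_{1,t}\quad\text{on }N_t\text{ for every }t.\tag{6}$$
In particular, $\operatorname{rank}(T-S)\le k$. Conversely, given $S$, the subspaces $\ker(T_{1,t}-S_{1,t})$ form a safe chain of cost $\operatorname{rank}(T-S)$.

**(b) implies (d).** We first replace the chain by one defined through current states. Let $\xi_t(w)$ be the state $\delta x_t$ of (4), and put
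$$q_t(w)=|w_{1:t-1}|^2-|y_{1:t-1}|^2.$$
Safety at $t-1$ makes $q_t$ positive definite on $N_t^-$. Let $O_t$ be the $q_t$-orthogonal complement of $N_t^-\cap\ker\xi_t$ in $N_t^-$. Since $\xi_t$ is injective on $O_t$, there is a subspace $U_t\subseteq\mathbb R^n$ with
$$U_t\cap\xi_t(O_t)=\xi_t(O_t\cap N_t),\qquad \operatorname{codim}U_t\le\dim(N_t^-/N_t).$$
At time $t$, measure $\operatorname{codim}U_t$ linear functionals with common kernel $U_t$. These at most $k$ measurements define the chain
$$\tilde N_t=\{w_{1:t-1}:\xi_s(w)\in U_s\text{ for }2\le s\le t\}.$$

We claim that each $\tilde w\in\tilde N_t$ has a partner $w\in N_t$ with $\xi_t(w)=\xi_t(\tilde w)$ and $q_t(w)\le q_t(\tilde w)$. Inductively, take the partner of $\tilde w_{1:t-2}$ and append $\tilde w_{t-1}$. This gives a vector of $N_t^-$ with the right state and no larger $q_t$. Its $q_t$-orthogonal projection onto $O_t$ keeps both properties. That projection lies in $N_t$ because its state lies in $U_t$. This proves the claim.

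Now
$$|\tilde w|^2-|T_{1,t}\tilde w|^2=q_t(\tilde w)-|H_t\xi_t(\tilde w)|^2.$$
If $\xi_t(\tilde w)\ne0$, this is positive by comparison with the partner. If $\xi_t(\tilde w)=0$ and $\tilde w\ne0$, it is positive by safety of the new chain at $t-1$. So the new chain is safe, by induction.

Choose $S$ satisfying (6) for the new chain. In the linearized game, choose each $\delta u_t$ so that $y_1=0$ and $y_{2:K}=Sw_{1:K-1}$. This defines linear maps $\delta u_t=\Gamma_t\delta v_{1:t-1}$, and $\delta v\mapsto w$ remains a bijection.

By (6), $\Gamma_t$ vanishes on the deviations corresponding to $\tilde N_t$. Thus $\delta u_t$ is a linear function of the readings through time $t$ that $\delta v$ would produce with $\delta u=0$. Those equal the actual readings minus the known effect of $\delta u_{1:t-1}$. Recursively, $\delta u_t$ is linear in the actual readings.

Use the same rule in the nonlinear game. Then $\delta u=\Gamma\delta v+o(|\delta v|)$, and (3) together with $\|S\|<1$ gives (2).

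Finally, (d) implies (a) by definition. ∎

For any causal $M$, write $r(M)$ for the least rank of $M-S$ over causal strict contractions $S$. Proposition 1 says that $r=r(T)$. Since $M$ strictly contracts $\ker(M-S)$, we always have $r(M)\ge\nu(M)$.

## IV. Main Results

The key step is to join solutions on adjacent windows. Correcting each window may create new large singular values in the combined matrix. Paying for these at every merger would compound the cost. The next lemma shows that only the index of the *original* matrix needs to be paid.

**Lemma 2.** *Let $M=\begin{bmatrix}M_1&0\\X&M_2\end{bmatrix}$ be causal, split between two steps. Then*
$$r(M_1)+r(M_2)\le r(M)\le r(M_1)+r(M_2)+\min\{\nu(M),\operatorname{rank}X\}.$$

*Proof.* Diagonal blocks of a strict contraction are strict contractions. The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. This gives the left inequality.

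For the right inequality, take any causal strict contractions $S_1,S_2$. Set $R_i=M_i-S_i$, and define the inner-product norms
$$|a|_1^2=|a|^2-|S_1a|^2,\qquad |b|_2^2=|b|^2-|S_2^\top b|^2.$$
Restrict the bilinear form $b^\top Xa$ to $a\in\ker R_1$ and $b\in\ker R_2^\top$. Its singular value decomposition in these norms is
$$b^\top Xa=\sum_j s_j\langle a,a_j\rangle_1\langle b,b_j\rangle_2,\qquad s_1\ge s_2\ge\cdots.$$
Let $e$ count the $s_j\ge1$. Clearly $e\le\operatorname{rank}X$.

We next show that $e\le\nu(M)$. The quadratic form
$$\varphi_M(w,y)=|w|^2+|y|^2-2y^\top Mw$$
has exactly $\nu(M)$ nonpositive eigenvalues. For $a=\sum_{j\le e}c_ja_j$ and $b=\sum_{j\le e}c_jb_j$, put
$$w=(a,M_2^\top b),\qquad y=(M_1a,b).$$
Since $M_1a=S_1a$ and $M_2^\top b=S_2^\top b$,
$$\varphi_M(w,y)=|a|_1^2+|b|_2^2-2b^\top Xa=2\sum_{j\le e}(1-s_j)c_j^2\le0.$$
These pairs $(w,y)$ form a space of dimension $e$, so $e\le\nu(M)$.

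Define $X'$ on the whole spaces by
$$b^\top X'a=\sum_{j>e}s_j\langle a,a_j\rangle_1\langle b,b_j\rangle_2,$$
and let $S=\begin{bmatrix}S_1&0\\X'&S_2\end{bmatrix}$. This matrix is causal. For $w=(a,a')$ and $y=(b',b)$,
$$\varphi_S(w,y)=|b'-S_1a|^2+|a'-S_2^\top b|^2+|a|_1^2+|b|_2^2-2b^\top X'a.$$
The retained $s_j$ are below one, so $\varphi_S$ is positive definite. Hence $\|S\|<1$.

It remains to count the rank. A vector $(a,a')$ lies in $\ker(M-S)$ exactly when
$$a\in\ker R_1,\qquad R_2a'=-(X-X')a.$$
The second equation is solvable exactly when $(X-X')a\perp\ker R_2^\top$. On $\ker R_1$, this is the set of $e$ conditions $\langle a,a_j\rangle_1=0$ for $j\le e$. The solutions $a'$ then form a translate of $\ker R_2$. Therefore
$$\operatorname{rank}(M-S)=\operatorname{rank}R_1+\operatorname{rank}R_2+e.\qquad∎$$

We can now relate the information number to the open-loop windows.

**Theorem 1.** *Consider a nondegenerate local FBNE of a $C^2$ zero-sum game with state dimension $n$.*

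1. *We have $r=0$ if and only if $\nu=0$. If $\nu\ge1$, then*
$$D\le r\le\big(2+\log_2\min\{n,\nu\}\big)D.$$
2. *Linear measurements of the current state and a linear rule meeting the upper bound can be constructed from the linearized game and $T$, using $O(K)$ matrix factorizations and linear solves.*
3. *For every $n=2^L-1$ with $L\ge1$, there are LQ games with arbitrarily long horizons for which $D\ge1$ and*
$$r\ge\tfrac16\log_2(n+1)\,D.$$

*Proof.* For any partition, Lemma 2 gives
$$r\ge\sum_jr(T_{t_{j-1},t_j})\ge\sum_j\nu(t_{j-1},t_j).$$
Thus $r\ge D\ge\nu$. If $\nu=0$, then $S=T$ shows that $r=0$.

Suppose $\nu\ge1$. Starting from $t_0=1$, let $t_j$ be the first $t>t_{j-1}$ with $\nu(t_{j-1},t)\ge1$, or $K$ if there is none. Stop on reaching $K$. Every window except possibly the last has positive index, so there are at most $D+1$ windows.

In each such window $(s,t)$, the block rows of $T_{s,t}$ other than the last form a strict contraction. Apply Lemma 1, with $N$ spanned by the right singular vectors of $T_{s,t}$ whose singular values are below one, including its kernel. This changes only the last block row and yields a causal strict contraction. The change has rank at most $\nu(s,t)$. The total over all windows is at most $D$.

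Next, join adjacent windows in pairs by Lemma 2, and repeat. The windows created in one round share no steps, so their indices sum to at most $D$. Each round therefore adds at most $D$ to the rank.

After $k$ rounds, at most $\lceil(D+1)/2^k\rceil\le D/2^k+1$ windows remain. So at most $D/2^k$ mergers remain. Each costs at most $q=\min\{n,\nu\}$, because the corner $X$ factors through the state and a submatrix of $T$ has index at most $\nu$. Hence
$$r\le D+kD+qD/2^k.$$
Take $k=\lfloor\log_2q\rfloor$ and use $2^\theta\le1+\theta$ for $0\le\theta\le1$. This proves the first part.

The initial windows, the mergers and the conversions in Proposition 1 each require $O(K)$ factorizations and solves. The construction in Lemma 2 does not need $S_1$ or $S_2$ to be optimal. This proves the second part.

For the third part, we specify (4) and use the game (5). Let the number of steps $m=K-1$ be a multiple of $2^{L-1}$. For each level $j=0,\dots,L-1$, take $2^j$ independent subsystems with scalar state. Thus $n=2^L-1$.

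A subsystem of level $j$ divides the steps into consecutive *epochs* of length $2^j$. At the first step of each epoch, it receives one input $w$ and updates its state by $\xi\leftarrow8\xi+6w$. Otherwise its state is held. At the last step of the epoch, it outputs $\xi$.

There are $E=Lm$ epochs in all. Index both inputs and outputs by epochs, and let $\Lambda$ be the shift to the next epoch within each subsystem. Then
$$T=6(I-8\Lambda)^{-1}.$$

Consider one subsystem. On the hyperplane where its last output vanishes,
$$6|w|=|y-8\Lambda y|\ge7|y|.$$
Its second singular value is therefore at most $6/7$, and it contributes at most one to the index of any window. It contributes nothing to a window of $p<2^j$ steps, since no input then reaches an output within the window. A window of $p$ steps thus has index at most $\sum_{2^j\le p}2^j<2p$. Level zero gives every window positive index, so $1\le D\le2m$.

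Let $S$ be any causal strict contraction, and put
$$R=(I-8\Lambda)(T-S)=6I-S+8\Lambda S.$$
Each diagonal entry of $\Lambda S$ is either zero or the dependence of an output on the input of the following epoch. Causality makes the latter zero too. Therefore $\operatorname{tr}R\ge5E$, while $\|R\|\le15$. It follows that
$$\operatorname{rank}(T-S)=\operatorname{rank}R\ge\frac{\operatorname{tr}R}{\|R\|}\ge\frac{Lm}{3}\ge\frac L6D.\qquad∎$$

For $L=1$, this example has $\nu=1$ and $r=D=K-1$. So the index of the full open-loop game cannot replace $D$.

In stationary games, Theorem 1 gives a measurement rate.

**Corollary 1.** *Suppose the matrices in (4) do not depend on time. Let $r_m$ and $\nu_m$ be the information number and the index for $m$ steps. There is a rate $\rho$ such that $\rho m-n\le r_m\le\rho m$ for every $m$, and*
$$\sup_m\frac{\nu_m}{m}\le\rho\le(2+\log_2n)\sup_m\frac{\nu_m}{m}.$$

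*Proof.* By Lemma 2, $r_m$ is superadditive and $r_m+n$ is subadditive. Fekete's lemma gives
$$\rho:=\lim_m\frac{r_m}{m}=\sup_m\frac{r_m}{m}=\inf_m\frac{r_m+n}{m}.$$
Apply Theorem 1, using $\nu_m\le D\le m\sup_p\nu_p/p$. ∎

Although the full open-loop index is insufficient, the full spectrum does bound $r$ from above. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive singular values of $T$. In the coordinates $w$, the eigenvalues of $\nabla_v^2J$ other than $-1$ are the numbers $\sigma_k^2-1$. Define
$$\kappa=\max\{k\ge0:\sigma_1\cdots\sigma_k\ge1\}.$$

**Theorem 2.** *Consider nondegenerate local FBNE of $C^2$ zero-sum games.*

1. *We always have $\nu\le r\le\kappa$.*
2. *For every list $\sigma_1\ge\dots\ge\sigma_p>0$ and every integer $k$ with $\nu\le k\le\kappa$, some LQ game has these singular values and $r=k$.*

*Proof.* For the first part, only the upper bound remains. Build a chain forward in time. Take a singular value decomposition of $T_{1,t}$ restricted to $N_t^-$. Discard the right singular vectors with singular value at least one, and let $N_t$ be their orthogonal complement in $N_t^-$. This chain is safe.

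Let $k$ be its cost. List the discarded right vectors $a_j$, their left vectors $b_j$ and their singular values $s_j\ge1$ in time order. Pad these unit vectors with zeros to full length. Then $b_j^\top Ta_j=s_j$.

Suppose $l>j$, and let $t$ be the time at which $a_j$ was discarded. The first $t-1$ blocks of $a_l$ form a vector of $N_t^-$ orthogonal to $a_j$. By causality, $b_j^\top Ta_l=0$. The matrix $(b_j^\top Ta_l)_{j,l\le k}$ is therefore triangular, and Hadamard's inequality gives
$$1\le\prod_{j\le k}s_j=\big\langle b_1\wedge\dots\wedge b_k,\ Ta_1\wedge\dots\wedge Ta_k\big\rangle\le\sigma_1\cdots\sigma_k.$$
Thus $r\le k\le\kappa$.

For the second part, we use the geometric mean decomposition [13]. It states that any $k$ positive numbers are the singular values of a real triangular $k\times k$ matrix whose diagonal entries all equal their geometric mean.

Let $R$ be such a lower triangular matrix for $\sigma_1,\dots,\sigma_k$. Take scalar steps and
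$$T=R\oplus\operatorname{diag}(\sigma_{k+1},\dots,\sigma_p).$$
Since $k\le\kappa$, the first $k$ diagonal entries are at least one, so $r\ge D\ge k$. Since $k\ge\nu$, replacing $R$ by zero leaves a strict contraction, so $r\le k$. ∎

Rescaling $T$ gives the causal counterpart of the Eckart–Young theorem:
$$\sigma_{k+1}\ \le\ \inf_{R\text{ causal},\ \operatorname{rank}R\le k}\|T-R\|\ \le\ (\sigma_1\cdots\sigma_{k+1})^{1/(k+1)}.$$

The next result rules out an efficient exact formula for $r$ unless $\mathrm P=\mathrm{NP}$. Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems reducible in polynomial time to real solvability of polynomial equations and inequalities.

**Theorem 3.** *Given a game (5) with rational data and an integer $k$, deciding whether $r\le k$ is $\exists\mathbb R$-complete.*

*Proof.* By Proposition 1, $r\le k$ exactly when there are $P,Q$ of inner dimension $k$ such that $S=T-PQ$ is causal and $I-S^\top S=EE^\top$ for some invertible $E$. This proves membership.

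For hardness, we use the Mnëv–Shor theorem [14], [15]. It is $\exists\mathbb R$-complete to decide whether planar points can realize prescribed nonzero orientations of all their triples. Each orientation is the sign of a homogeneous quadratic in the coordinates. It is therefore $\exists\mathbb R$-hard to decide whether rational quadratic forms $a^\top Q_ta$, for $t=2,\dots,m$, are simultaneously positive at some $a\in\mathbb R^d$.

Put $Q_1=I$ and $P_t^\pm=\tfrac12I\pm\tfrac14(Q_t-Q_{t-1})$. Step 1 has input $w_1=a\in\mathbb R^d$ and zero output. Step $t\ge2$ has input $w_t\in\mathbb R^d$ and output
$$\big(w_t-P_t^+a,\ \ w_t-P_t^+a,\ \ P_t^-a,\ \ P_t^-a\big).$$
A state that stores $a$ and the latest input realizes this system. Direct expansion gives
$$|w_{1:t}|^2-|T_{1,t+1}w_{1:t}|^2=a^\top Q_ta-\sum_{s=2}^t|w_s-2P_s^+a|^2.\tag{7}$$

The total input dimension is $md$. Hence $r\le md-1$ exactly when some safe chain ends in a nonzero subspace. Equivalently, some $w\ne0$ makes (7) positive whenever $w_{1:t}\ne0$: the spans of the truncations of such a vector form a safe chain.

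Such a $w$ has $a\ne0$, because otherwise (7) is nonpositive. It then satisfies $a^\top Q_ta>0$ for every $t$. Conversely, given such an $a$, take $w_s=2P_s^+a$ for $s\ge2$. ∎

## V. A Broader Class of Games and Sensors

We first allow each control coordinate to be confined to an interval. Rules and deviations must then be feasible. The *frozen game* is obtained by holding all saturated coordinates at their equilibrium values and dropping the other bounds.

**Theorem 4.** *Suppose a trajectory satisfies the open-loop KKT conditions with strict complementarity and is a nondegenerate local FBNE of the frozen game. Then its information number equals that of the frozen game. In particular, the bounds of Theorems 1 and 2 hold with the frozen game's indices and singular values.*

*Proof.* Consider a feasible deviation of size $O(\varepsilon)$. Let $\alpha$ and $\beta$ be its parts in the saturated coordinates of agents 1 and 2. Compute $y,w$ from the remaining coordinates. Then
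$$J-J^*=\lambda(\alpha)-\mu(\beta)+\tfrac12(|y|^2-|w|^2)+O\big(\varepsilon(|\alpha|+|\beta|)\big)+o(\varepsilon^2).$$
By strict complementarity, the linear terms satisfy $\lambda(\alpha)\ge c|\alpha|$ and $\mu(\beta)\ge c|\beta|$ for some $c>0$.

For the lower bound, repeat the proof that (a) implies (b) in Proposition 1, with $\beta=0$. The terms involving $\alpha$ have nonnegative sum for small $\varepsilon$. We thus obtain a safe chain for the frozen game.

For the upper bound, use the frozen game's rule from Proposition 1(d), with $\alpha=0$. It is feasible near the trajectory. Take $\varepsilon=|\delta v|$. The part $\beta$ changes agent 1's controls by $O(|\beta|)$, and so changes the quadratic term by $O(\varepsilon|\beta|)$. The term $-\mu(\beta)$ absorbs these errors, and (2) follows. ∎

Finally, we return to unconstrained games and ask whether nonsmooth sensors could do much better. They cannot when agent 1's own open-loop Hessian is positive definite, as in standard $H_\infty$ control.

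**Theorem 5.** *Suppose $\nabla_u^2J\succ0$ at a nondegenerate local FBNE. Allow arbitrary continuous sensors at fixed times and arbitrary continuous rules that reproduce $u^*$ against $v^*$. Then (2) still requires at least $D$ measurements.*

*Proof.* Exchanging the agents in Section III-C shows that agent 2's response matrix is a strict contraction. So are its diagonal blocks. Hence $\nabla_u^2J_{s,t}\succ0$ for every window.

With fewer than $D$ measurements, some window $(s,t)$ has fewer than $\nu(s,t)$ of them at times $s+1,\dots,t$. Choose a subspace of dimension $\nu(s,t)$ on which $\nabla_v^2J_{s,t}\succeq0$. For $d$ on its unit sphere, let agent 2 play $v^*$ before stage $s$, then $v^*+\varepsilon d$ through stage $t$, and $\pi^2$ afterward.

The readings at times $s+1,\dots,t$ depend continuously on $d$. By the Borsuk–Ulam theorem, they coincide for some pair $\pm d$. Both plays then produce the same deviation $\delta u=\delta u_{s:t}$. By continuity, both entire plays tend to the equilibrium as $\varepsilon\to0$.

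After stage $t$, each term $Z_\tau-V_\tau$ is nonnegative because agent 2 uses $\pi^2$. Add the two costs $J^\pm$ and expand $J_{s,t}$. The mixed terms cancel, giving
$$J^++J^--2J^*\ge\delta u^\top\nabla_u^2J_{s,t}\,\delta u+\varepsilon^2d^\top\nabla_v^2J_{s,t}\,d-o(|\delta u|^2+\varepsilon^2)\ge-o(\varepsilon^2).$$
This contradicts (2). ∎

## VI. Conclusion

At a nondegenerate local FBNE of a $C^2$ zero-sum game, observations leave the first-order conditions unchanged and serve to enforce the second-order ones. For noise-free differentiable sensors at fixed times and Lipschitz rules, we showed that:

1. Open-loop Morse indices of time windows determine the required number of scalar measurements within a factor $2+\log_2n$. The logarithmic order of this comparison is optimal.
2. The singular values of the response matrix permit exactly the values $\nu,\dots,\kappa$.
3. Finding the exact value is $\exists\mathbb R$-hard, even in LQ games.
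4. The bounds extend to control limits with strict complementarity.

We have not settled whether an efficient algorithm can approximate $r$ within a constant factor. Noisy, quantized and event-triggered measurements lie outside our model.
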